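# The Cost of Descent Directions in Second-Order Methods for Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cubic regularized Newton step for vector optimization lowers every objective, but it need not point in a descent direction. We ask whether this can be avoided without losing speed, and show that in general it cannot. For Lipschitz Hessians bounded below by $-\rho I$ and an initial gap $\Delta$, the optimal worst-case number of steps along descent directions to an $\varepsilon$-stationary point that dominates the initial point is $(1+o(1))\rho\Delta/(2\varepsilon^2)$. The cubic method needs $O(\varepsilon^{-3/2})$ steps. The lower bound holds in two variables, for arbitrary step lengths, even if the problem is known completely. We also find the trade-off with the permitted uphill slope. Locally, the best convergence factor of monotone descent steps at a non-degenerate efficient point is $\max\{0,(\nu-1)/(\nu+1)\}$, where $\nu$ is an explicit curvature ratio. For two objectives, a non-monotone line search with memory less than $\nu$ cannot restore superlinear convergence. The cubic method converges q-quadratically for every $\nu$.

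## 1 Introduction

We consider the vector optimization problem

$$\min_{x\in\mathbb R^n}\ f(x):=(f_1(x),\dots,f_p(x))^\top,\qquad p\ge2, \tag{VOP}$$

where $\mathbb R^p$ is ordered by a pointed polyhedral cone $K$ with non-empty interior. The objectives are smooth and possibly non-convex. Most parameter-free methods for (VOP) select a direction along which all objectives initially decrease, and then select a step length. This article determines how fast any such method can be.

### 1.1 Literature survey of descent and regularization methods

Steepest descent for (VOP) was developed by Fliege and Svaiter [1] and by Graña Drummond and Svaiter [2]. Fliege et al. [3] proved that it needs $O(\varepsilon^{-2})$ iterations on non-convex problems, and Lapucci [4] obtained this order for a wide class of descent methods. Descent directions are also used by Newton methods [5, 6], their non-convex safeguarded versions [7], and BFGS methods [8]. The fast local rates in [5, 6, 8] assume local strong convexity of all objectives with respect to the cone.

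Cubic regularization was analyzed for one objective by Nesterov and Polyak [9]. Calderón et al. [10] and Gonçalves et al. [11] studied regularized methods for several objectives, with complexity $O(\varepsilon^{-3/2})$ in the cubic case. The quadratic rate in [11] again assumes that every Hessian is positive definite. Ghosh [12] formulated the cubic step for general ordering cones, and gave an example in which it lowers both objectives without being a descent direction.

For one objective, Cartis et al. [13] constructed slow examples for particular methods, and Carmon et al. [14] proved that $\varepsilon^{-3/2}$ is the optimal order under Lipschitz Hessians. Descent directions cost nothing in that setting. The scalar cubic step never points uphill [9], and the line-search method of Royer and Wright [15] attains the optimal order.

### 1.2 Motivation

The example in [12] might suggest a defect that a better direction or line search would remove. It might instead reveal the source of the method's speed. Deciding this requires lower bounds that cover all choices of descent directions and step lengths. We have not found such bounds in the literature.

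The closest phenomenon we know is the Maratos effect [16], in which a merit function rejects a good SQP step. Its usual remedies are second-order corrections and non-monotone line searches [17]. Here the roles are reversed: the function values accept the step, and the directional derivatives reject it. We also examine how far these two remedies help.

### 1.3 Work done

Section 2 fixes the notation and assumptions. Section 3 first treats steps whose uphill slope is at most $\tau$. For $\tau=o(\sqrt\varepsilon)$, the optimal number of such steps is asymptotic to

$$\frac{\rho\Delta}{2\varepsilon(\varepsilon+\tau)}.$$

It then shows that occasional uphill steps do not suffice for methods without trial points, and derives the exact local rates. Section 4 gives two explicit problems. On one of them, which is bounded and analytic, monotone descent steps cannot improve on the rate $k^{-1/2}$ by more than logarithmic factors. Section 5 contains final remarks.

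## 2 Preliminaries

We use the following notation, mostly from [12].

- $C$ is a finite set of unit vectors generating the dual cone $K^*$. For $K=\mathbb R^p_+$, it is the standard basis.
- $u\preceq v$ means $v-u\in K$, and $u\prec v$ means $v-u\in\operatorname{int}K$.
- $f_\eta:=\langle f,\eta\rangle$, and $Jf$ is the Jacobian of $f$.
- $d^\top\nabla^2f(x)d\in\mathbb R^p$ has the entries $d^\top\nabla^2f_i(x)d$.
- $\mathcal L:=\{x:f(x)\preceq f(x^0)\}$ is the level set of the initial point.
- For a sequence $\{x^k\}$, we write $d^k:=x^{k+1}-x^k$.

**Definition 2.1** (Stationarity). A point $x$ is *$\varepsilon$-stationary* if

$$\theta(x):=\min_{\zeta\in\operatorname{conv}C}\|\nabla f_\zeta(x)\|\le\varepsilon.$$

The zeros of $\theta$ are the Pareto critical points.

**Definition 2.2** (Slope and descent step). The *slope* of a step $d\ne0$ at $x$ is $\max_{\xi\in C}\langle Jf(x)d,\xi\rangle/\|d\|$. The zero step has slope zero. A *descent step* has slope at most zero, i.e., $Jf(x)d\preceq0$.

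Every positive multiple of a $K$-descent direction is a descent step, however long it is.

**Definition 2.3** (Memory [18, 19]). A sequence has *memory* $w\in\{1,2,\dots\}$ if

$$f_\xi(x^{k+1})\le\max_{0\le j\le\min\{k,w-1\}}f_\xi(x^{k-j})\quad\text{for all }k\text{ and all }\xi\in C.$$

For $w=1$, it is called *monotone*.

> For $L,\rho,\Delta>0$, the class $\mathcal F(L,\rho,\Delta)$ consists of the pairs $(f,x^0)$, in any dimension, with the following properties.
>
> **(A1)** For every $\xi\in C$, the Hessian $\nabla^2f_\xi$ is $L$-Lipschitz.
>
> **(A2)** For every $\xi\in C$ and every $x$, the matrix $\nabla^2f_\xi(x)+\rho I$ is positive semidefinite.
>
> **(A3)** For some $\xi\in C$, we have $f_\xi(x^0)-f_\xi(x)\le\Delta$ on $\mathcal L$.

The cubic regularized Newton step $d_M(x)$ of [12] is a global minimizer of

$$q_M(x,d):=\max_{\xi\in C}\Big\langle Jf(x)d+\tfrac12d^\top\nabla^2f(x)d,\ \xi\Big\rangle+\frac M6\|d\|^3.$$

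The next estimates are standard; compare [9, 11].

**Lemma 2.1.** *Assume (A1). Then*

$$f_\xi(x+d)\le f_\xi(x)+q_L(x,d)\quad\text{for all }x,d\text{ and }\xi\in C.\tag{1}$$

*If $M>0$, $\gamma\ge0$, and $d$ is a local minimizer of $q_M(x,\cdot)+\gamma\|\cdot\|$, then some $\zeta\in\operatorname{conv}C$ satisfies*

$$\|\nabla f_\zeta(x)+\nabla^2f_\zeta(x)d\|\le\gamma+\tfrac M2\|d\|^2.\tag{2}$$

*Consequently,*

$$\theta(x+d)\le\gamma+\tfrac{L+M}2\|d\|^2.\tag{3}$$

*Proof.* Taylor's theorem gives (1). At a local minimizer, zero belongs to the Clarke subdifferential. The sum and maximum rules then give (2). Finally, (3) follows from (2) and

$$\|\nabla f_\zeta(x+d)-\nabla f_\zeta(x)-\nabla^2f_\zeta(x)d\|\le\tfrac L2\|d\|^2.\qquad\square$$

By the *cubic method* we mean $x^{k+1}=x^k+d_M(x^k)$ with a fixed $M>L$. Since $q_M(x^k,d^k)\le0$, (1) gives

$$f_\xi(x^{k+1})\le f_\xi(x^k)-\tfrac{M-L}6\|d^k\|^3\quad\text{for all }\xi\in C.\tag{4}$$

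By (3), (4) and (A3), the choice $M=2L$ reaches an $\varepsilon$-stationary point of $\mathcal L$ within $1+12\sqrt L\,\Delta\,\varepsilon^{-3/2}$ steps.

## 3 The Cost of Descent

We begin with a variant of the cubic step that respects a prescribed slope $\tau\ge0$. It restricts the step length and adds a norm penalty, as in Ekeland's variational principle [20].

**Algorithm 1** (Cubic regularization with bounded slope)

- **Step 1** (*Initialization*). Provide $x^0$, $\varepsilon>0$, $\tau\ge0$ and $\delta\in(0,1)$. Set $k:=0$ and
$$\gamma:=(1-\delta)\varepsilon,\qquad r:=\min\Big\{\frac{2(\gamma+\tau)}\rho,\ \sqrt{\frac{\delta\varepsilon}L}\Big\}.$$
- **Step 2** (*Iteration*). Let $d^k$ minimize $q_L(x^k,d)+\gamma\|d\|$ over $\|d\|\le r$. Set $x^{k+1}:=x^k+d^k$.
- **Step 3** (*Termination*). If $\|d^k\|<r$, output $x^{k+1}$. Otherwise, increase $k$ by one and return to Step 2.

**Theorem 3.1.** *On $\mathcal F(L,\rho,\Delta)$, Algorithm 1 is monotone, and each of its non-zero steps has slope less than $\tau$. It outputs an $\varepsilon$-stationary point after at most $1+\Delta/(\gamma r)$ steps.*

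*Proof.* Comparison with $d=0$ gives $q_L(x^k,d^k)\le-\gamma\|d^k\|$. By (1), every $f_\xi$ decreases by at least $\gamma\|d^k\|$. Hence at most $\Delta/(\gamma r)$ steps have length $r$. For $d^k\neq0$, (A2) gives

$$\langle Jf(x^k)d^k,\xi\rangle<\tfrac\rho2\|d^k\|^2-\gamma\|d^k\|\le\tau\|d^k\|\quad\text{for all }\xi\in C.$$

The last step is an unconstrained local minimizer. Thus (3) gives $\theta(x^{k+1})\le\gamma+Lr^2\le\varepsilon$. $\square$

For the lower bounds, we confine the level set to a thin spherical shell, using one concave scalarization and several convex ones. A descent step $d$ must then lower the concave scalarization by about $\rho\|d\|^2/2$, while the total decrease available is only $\Delta$.

The cone $K^*$ is pointed, polyhedral and full-dimensional. Hence $|C|\ge2$, and some $\xi^1\in C$ spans an exposed ray. Choose $b_0$ with $\langle b_0,\xi^1\rangle=0$ and $\langle b_0,\xi\rangle>0$ for the other $\xi\in C$. Let $0<\delta\le\frac14$. Adding large multiples of $b_0$ to $\xi^1$ and to $-\xi^1$ gives vectors $e$ and $b$ such that

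$$\langle e,\xi^1\rangle=1,\qquad\langle b,\xi^1\rangle=-1,$$

$$1\le\langle e,\xi\rangle\le A,\qquad\langle b,\xi\rangle\ge A/\delta\qquad(\xi\in C,\ \xi\ne\xi^1).$$

Here $e\in\operatorname{int}K$ and $A$ depend only on $C$.

**Lemma 3.1.** *Let $\|x^0\|=R\ge2\sqrt{\Delta/\rho}$. Let $F:\mathbb R^n\to\mathbb R$ have an $(L/A)$-Lipschitz Hessian and satisfy*

$$F(x^0)=0,\qquad F\ge-\frac\Delta{1+\delta},\qquad\|\nabla F\|\le G,\qquad\|\nabla^2F\|\le\delta\rho.$$

*Define*

$$f:=Fe+hb,\qquad h(x):=\frac{(1-\delta)\rho}2\big(\|x\|^2-R^2\big).$$

*Then the following hold.*

*(i) The pair $(f,x^0)$ belongs to $\mathcal F(L,\rho,\Delta)$, with (A3) valid for $\xi^1$, and $\mathcal L$ is compact.*

*(ii) For $x\in\mathcal L$ and every unit vector $u$,*

$$\theta(x)\ge|\langle\nabla F(x),u\rangle|-2G|\langle x,u\rangle|/R.$$

*(iii) Suppose that $m$ consecutive steps have slope at most $\tau$, have total length at least $X>0$, and together lower $f_{\xi^1}$ by at most $D>0$. Then*

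$$m\ge\frac{(1-2\delta)\rho X^2}{2(D+\tau X)}.$$

*Proof.* (i) Since $h$ is quadratic, (A1) holds. The Hessian of $f_{\xi^1}=F-h$ has its eigenvalues in $[-\rho,-(1-2\delta)\rho]$, and every other $f_\xi$ is convex. This gives (A2).

We have $f(x^0)=0$. Fix $\xi\ne\xi^1$ in $C$. On $\mathcal L$,

$$F\le h\le-\frac{\langle e,\xi\rangle}{\langle b,\xi\rangle}F.$$

Hence $F\le0$ and $-|F|\le h\le\delta|F|$ there. Therefore $-f_{\xi^1}\le(1+\delta)|F|\le\Delta$. Also $|h|\le\Delta$ on $\mathcal L$, so $\mathcal L$ is compact and its points satisfy $\|x\|\ge R/2$.

(ii) For $\zeta\in\operatorname{conv}C$, we have $\nabla f_\zeta(x)=\alpha\nabla F(x)+\beta x$ with $\alpha\ge1$. Take the inner product with $u-\langle u,x\rangle x/\|x\|^2$, which is orthogonal to $x$ and has norm at most one.

(iii) By strong concavity, a step $d$ of slope at most $\tau$ satisfies

$$f_{\xi^1}(x)-f_{\xi^1}(x+d)\ge\tfrac12(1-2\delta)\rho\|d\|^2-\tau\|d\|.$$

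Let $\Sigma\ge X$ be the total length. Summation and the Cauchy–Schwarz inequality give

$$D+\tau\Sigma\ge\frac{(1-2\delta)\rho\,\Sigma^2}{2m}.$$

The claim follows because $\Sigma^2/(D+\tau\Sigma)$ increases with $\Sigma$. $\square$

**Theorem 3.2.** *Fix $L,\rho,\Delta>0$ and $\delta\in(0,\frac18)$. For every sufficiently small $\varepsilon>0$, there is a problem in $\mathcal F(L,\rho,\Delta)$ with $n=2$ and the following property. For every $\tau\ge0$, any sequence $x^0,\dots,x^N$ whose steps have slope at most $\tau$, and which ends at an $\varepsilon$-stationary point of $\mathcal L$, satisfies*

$$N\ge(1-8\delta)\frac{\rho\Delta}{2\varepsilon(\varepsilon+\tau)}.$$

*Proof.* Since $(1+\delta)^2(1-3\delta)<1$, there is a smooth compactly supported function $\psi$ with

$$|\psi|\le\frac1{1+\delta},\qquad\psi(t)=-(1+\delta)t\quad\text{for }|t|\le1-3\delta.$$

Put $F(x):=\Delta\,\psi(\varepsilon x_1/\Delta)$ and $x^0:=(0,R)$. The second and third derivatives of $F$ are $O(\varepsilon^2)$ and $O(\varepsilon^3)$. So Lemma 3.1 applies for small $\varepsilon$.

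Let $X:=(1-3\delta)\Delta/\varepsilon$, and take $R$ so large that $2GX/R<\delta\varepsilon$. By Lemma 3.1(ii) with $u=(1,0)$, every $x\in\mathcal L$ with $|x_1|\le X$ has $\theta(x)>\varepsilon$. The steps therefore have total length at least $X$.

Since $x^N\in\mathcal L$, they lower $f_{\xi^1}$ by at most $\Delta$. Lemma 3.1(iii) gives

$$N\ge(1-2\delta)(1-3\delta)^2\frac{\rho\Delta}{2\varepsilon(\varepsilon+\tau)},$$

which implies the claim. $\square$

Letting $\varepsilon\to0$ and then $\delta\to0$ in Theorems 3.1 and 3.2 yields the exact leading term.

**Corollary 3.1.** *Let $0\le\tau=o(\sqrt\varepsilon)$. Among methods whose steps have slope at most $\tau$, the optimal worst-case number of steps on $\mathcal F(L,\rho,\Delta)$ to an $\varepsilon$-stationary point of $\mathcal L$ is*

$$(1+o(1))\frac{\rho\Delta}{2\varepsilon(\varepsilon+\tau)}\qquad(\varepsilon\to0).$$

**Remark 3.1.** Theorem 3.2 restricts neither the information used nor the function values at intermediate points. It therefore covers monotone, max-type and average-type line searches along descent directions. The Hessians of the hard problem are bounded independently of $\varepsilon$, so no such method improves on the order of steepest descent [3]. Moreover, the same $\varepsilon$ remains admissible when $\rho$ is increased. Thus, under (A1) and (A3) alone, descent steps admit no bound in terms of $L$, $\Delta$ and $\varepsilon$.

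By Theorem 3.2, the order $\varepsilon^{-3/2}$ requires at least one step with slope of order $\sqrt\varepsilon$. We next show that many such steps are required if $f$ is evaluated only at the iterates, as in the cubic method.

We use the functions of Carmon et al. [14, Sections 4 and 5], shifted to vanish at the origin. There are absolute constants $\ell_1,\ell_2$ and smooth functions $\Phi_T:\mathbb R^T\to\mathbb R$, $T\ge1$, with these properties.

- **(P1)** $\Phi_T(0)=0$, $\Phi_T\ge-12T$ and $\|\nabla\Phi_T\|\le23\sqrt T$. The gradient is $\ell_1$-Lipschitz and the Hessian is $\ell_2$-Lipschitz.
- **(P2)** If $|z_T|<1$, then some $j$ satisfies $|z_j|<1$ and $|\partial_j\Phi_T(z)|>1$.
- **(P3)** If $|z_j|<\frac12$ for all $j\ge i$, then $\Phi_T(y)=\Phi_T(y_1,\dots,y_i,0,\dots,0)$ for all $y$ near $z$.

**Theorem 3.3.** *There is $c>0$, depending only on $C$, such that the following holds for fixed $L,\rho,\Delta$ and all small $\varepsilon$. Consider an integer $N$ and a deterministic method that selects $x^{k+1}$ from the values and derivatives of $f$, of any order, at $x^0,\dots,x^k$. Some problem in $\mathcal F(L,\rho,\Delta)$ has this property: if $x^0,\dots,x^N$ is monotone, $\theta(x^N)\le\varepsilon$, and $\tau\ge0$ satisfies*

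$$N<10^{-6}\frac{\rho\Delta}{\varepsilon(\varepsilon+\tau)},$$

*then at least $c\sqrt L\,\Delta\,\varepsilon^{-3/2}$ steps have slope greater than $\tau$.*

*Proof.* Set

$$\sigma:=\sqrt{2A\ell_2\varepsilon/L},\qquad T:=\Big\lfloor\frac\Delta{30\varepsilon\sigma}\Big\rfloor\ge\frac\Delta{60\varepsilon\sigma},\qquad n:=N+T+1.$$

For orthonormal vectors $u_1,\dots,u_T$ orthogonal to $x^0$, define

$$F(x):=2\varepsilon\sigma\,\Phi_T\big(\langle u_1,x\rangle/\sigma,\dots,\langle u_T,x\rangle/\sigma\big).$$

By (P1), Lemma 3.1 applies for small $\varepsilon$, with $\delta=\frac14$ and $G=46\varepsilon\sqrt T$. Fix $x^0$ with $R$ so large that also $2G\sigma/R\le\varepsilon$. Then (P2) and Lemma 3.1(ii) give

$$x\in\mathcal L,\quad|\langle u_T,x\rangle|<\sigma\quad\Longrightarrow\quad\theta(x)>\varepsilon.\tag{5}$$

We choose the vectors during the run, by the resisting-oracle argument used in [14]. Put $k_0:=0$. Once $x^{k_{i-1}}$ is generated, and before $f$ is evaluated there, choose $u_i$ orthogonal to $u_1,\dots,u_{i-1}$ and $x^0,\dots,x^{k_{i-1}}$. Let $k_i$ be the first $k\le N$ with $|\langle u_i,x^k\rangle|\ge\sigma/2$. If there is none, choose the remaining vectors orthogonal to all iterates.

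By (P3), the answers at $x^k$ for $k_{i-1}\le k<k_i$ involve only $u_1,\dots,u_i$. They are therefore consistent with the final function.

Under the hypotheses, (5) forces all of $k_1<\dots<k_T$ to exist. Call the steps from $x^{k_{i-1}}$ to $x^{k_i}$ the $i$-th phase. Each phase has total length at least $\sigma/2$. The decreases of $f_{\xi^1}$ in the phases are non-negative and sum to at most $\Delta$. Hence at least $3T/4$ phases have a decrease of at most $4\Delta/T\le240\varepsilon\sigma$.

Suppose that fewer than $T/2$ steps have slope greater than $\tau$. Then at least $T/4$ of these phases contain no such step. Applying Lemma 3.1(iii) to each gives

$$N\ge\frac T4\cdot\frac{\rho\sigma}{3840(\varepsilon+\tau)}\ge10^{-6}\frac{\rho\Delta}{\varepsilon(\varepsilon+\tau)},$$

a contradiction. The result follows with $c=1/(120\sqrt{2A\ell_2})$. $\square$

**Remark 3.2.** A method that stops early can be continued with zero steps. So every monotone method of this type with complexity $O(\sqrt L\Delta\varepsilon^{-3/2})$ must, on some problem, take a fixed fraction of its steps with slope at least of order $\rho\sqrt{\varepsilon/L}$. By Theorem 3.1, slopes of this order suffice.

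We now turn to local convergence, for which only (A1) is assumed. We work under a classical second-order sufficient condition for local efficiency; see [21].

**Definition 3.1** (Non-degenerate point). A point $\bar x$ is *non-degenerate* if:

- $\nabla f_\eta(\bar x)=0$ for a unit vector $\eta\in\operatorname{int}K^*$;
- $J:=Jf(\bar x)$ has rank $p-1$, and $V:=\ker J\ne\{0\}$;
- $H:=\nabla^2f_\eta(\bar x)$ is positive definite on $V$.

Fix such a point. The range of $J$ is $\eta^\perp$. Let $|\cdot|$ be a Euclidean norm on $\mathbb R^n$ with $|v|^2=v^\top Hv$ on $V$. Define

$$Q(v):=v^\top\nabla^2f(\bar x)v,\qquad\pi(y):=\min\{\langle u,\eta\rangle:u\succeq0,\ u\succeq y\}.$$

The minimum is attained because $\eta\in\operatorname{int}K^*$. The function $\pi$ is finite and sublinear, hence Lipschitz. Substituting $u-y$ for $u$ gives

$$\pi(y)=\langle y,\eta\rangle+\pi(-y).\tag{6}$$

The *curvature ratios* at $\bar x$ are

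$$\nu:=\min_{v\in V,\ |v|=1}\pi(-Q(v)),\qquad\bar\nu:=\max_{v\in V,\ |v|=1}\pi(-Q(v)).$$

For $K=\mathbb R^p_+$, they compare the weighted negative curvature with the net curvature:

$$\nu=\min_{0\ne v\in V}\frac{\sum_i\eta_i\max\{0,-v^\top\nabla^2f_i(\bar x)v\}}{\sum_i\eta_i\,v^\top\nabla^2f_i(\bar x)v}.$$

**Lemma 3.2.** *The following hold as $x=\bar x+z\to\bar x$.*

*(i) If $\zeta\in\operatorname{conv}C$ and $\nabla f_\zeta(x)\to0$, then $\zeta/\|\zeta\|\to\eta$.*

*(ii) Descent steps $d$ at $x$ satisfy $\operatorname{dist}(d,V)=o(\|d\|)$.*

*(iii) If $f(x)\succeq f(\bar x)$, then $f_\eta(x)-f_\eta(\bar x)=(\frac12+o(1))|z|^2$ and $|z|=O(\theta(x))$.*

*Proof.* Since $\eta\in\operatorname{int}K^*$, there is $c_0>0$ with

$$\|y\|\le c_0\langle y,\eta'\rangle\quad\text{for all }y\in K\text{ and all }\eta'\text{ near }\eta.\tag{7}$$

(i) The compact set $\operatorname{conv}C$ does not contain zero. Every limit point of $\zeta/\|\zeta\|$ is thus a unit vector in $K^*\cap\ker J^\top$, and so equals $\eta$.

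(ii) By (7), $\|Jf(x)d\|\le c_0\|\nabla f_\eta(x)\|\|d\|=o(\|d\|)$. Hence $Jd=o(\|d\|)$.

(iii) We have $f_\eta(x)-f_\eta(\bar x)=\frac12z^\top Hz+O(|z|^3)$. By (7), $f(x)-f(\bar x)=O(|z|^2)$, and hence $Jz=O(|z|^2)$. Thus $z^\top Hz=(1+o(1))|z|^2$, which proves the first claim.

Let $\zeta$ attain $\theta(x)$, and put $\eta':=\zeta/\|\zeta\|$. Since $\theta(x)\to0$, part (i) gives $\eta'\to\eta$. Therefore

$$\langle\nabla f_{\eta'}(x),z\rangle=\langle Jz,\eta'-\eta\rangle+\langle Q(z),\eta'\rangle+O(|z|^3)=(1+o(1))|z|^2.$$

The left side is $O(\theta(x)|z|)$, which proves the second claim. $\square$

For an integer $w\ge1$, put

$$\lambda_w:=\Big(\frac{\max\{\nu-w,0\}}{\nu+w}\Big)^{1/w}.$$

**Theorem 3.4.** *Consider sequences $x^k=\bar x+z^k$ with $0\ne z^k\to0$.*

*(i) If the sequence is monotone, then $|z^{k+1}|\ge(\lambda_1-o(1))|z^k|$ along the indices at which $d^k$ is a descent step.*

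*(ii) If $K=\mathbb R^2_+$, all steps are descent steps, and the sequence has memory $w$, then $\limsup_k|z^k|^{1/k}\ge\lambda_w$.*

*(iii) For every cone $K$, every $w$ and every $\lambda\in(\lambda_w,1)$, there is a sequence with memory $w$ such that $Jf(x^k)d^k\prec0$ for all $k$ and $|z^k|^{1/k}\to\lambda$.*

*Proof.* In (i) and (ii) we may assume $\nu>w$, where $w=1$ in (i). Both parts use the following observation.

Consider pairs of indices $k$ and $k+j$, with $1\le j\le w$ and $k\to\infty$. Suppose that $f\succeq f(\bar x)$ at both iterates and that

$$f_\eta(x^k)-f_\eta(x^{k+j})\ge\Big(\frac\nu2-o(1)\Big)\sum_{i=k}^{k+j-1}|d^i|^2.\tag{8}$$

Put $t:=|z^{k+j}|/|z^k|$. The sum in (8) is at least $(1-t)^2|z^k|^2/j$. By Lemma 3.2(iii),

$$1+o(1)-(1+o(1))t^2\ge\Big(\frac\nu j-o(1)\Big)(1-t)^2.$$

For fixed $j$, any limit value $t<1$ therefore satisfies $1+t\ge\frac\nu j(1-t)$. Consequently,

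$$\frac{|z^{k+j}|}{|z^k|}\ge\frac{\nu-j}{\nu+j}-o(1)\ge\lambda_w^{\,j}-o(1).\tag{9}$$

The last inequality holds because $s\mapsto\ln\frac{\nu-s}{\nu+s}$ is concave on $[0,\nu)$ and vanishes at zero.

(i) Monotonicity gives $f(x^k)\succeq f(\bar x)$ for all $k$. At a descent step, $u:=f(x^k)-f(x^{k+1})$ satisfies

$$u\succeq0,\qquad u\succeq-\tfrac12Q(d^k)+o(|d^k|^2).$$

The definition of $\pi$ and Lemma 3.2(ii) yield $\langle u,\eta\rangle\ge(\frac\nu2-o(1))|d^k|^2$. This is (8) with $j=1$.

(ii) For $0\ne v\in V$, exactly one entry of $Q(v)$ is negative, since $\nu>0$ and $\langle Q(v),\eta\rangle>0$. Its index is locally constant and is the same for $v$ and $-v$. It is thus constant, and we may take it to be $2$. Then $-\eta_2Q_2(v)\ge\nu|v|^2$ on $V$. Taylor's theorem and Lemma 3.2(ii) give

$$\eta_2\big(f_2(x^k)-f_2(x^{k+1})\big)\ge\Big(\frac\nu2-o(1)\Big)|d^k|^2.\tag{10}$$

In particular, $f_2(x^k)$ eventually decreases to $f_2(\bar x)$.

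Call $k$ a *peak* if $f_1(x^k)\ge f_1(x^i)$ for all $i\ge k$. By Definition 2.3 and induction, a maximizer of $f_1$ among any $w$ consecutive indices is a peak. Hence consecutive peaks are at most $w$ apart.

At large peaks we have $f(x^k)\succeq f(\bar x)$. From one peak to the next, $f_1$ does not increase, so (10) implies (8). Multiplying the inequalities (9) along the peaks proves (ii).

(iii) Put $\mu:=\lambda^w$ and

$$\kappa:=1+w\frac{1+\mu}{1-\mu}>1+\nu.$$

Let $v\in V$ with $|v|=1$ attain $\nu$, and put $y:=Q(v)$. By (6), $\pi(y)=1+\nu<\kappa$. So there is $u$ with $u\succ0$, $u\succ y$ and $\langle u,\eta\rangle=\kappa$. Since $u/\kappa-y\in\eta^\perp$, we can choose $a$ with $Ja=u/\kappa-y$.

Let $t_{jw}:=\mu^j$ for $j\ge0$, and interpolate linearly between these indices. Define

$$\sigma_k:=t_k-t_{k+1},\qquad x^k:=\bar x+t_kv+\Big(\sum_{i\ge k}t_i\sigma_i\Big)a.$$

Both $t_k$ and $\sigma_k$ are of exact order $\lambda^k$, so $|z^k|^{1/k}\to\lambda$. Since $d^k=-\sigma_kv-t_k\sigma_ka$, Taylor expansion gives

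$$Jf(x^k)d^k=-\frac{t_k\sigma_k}\kappa u+O(t_k^3),$$

$$f(x^{k+1})-f(x^k)=-\frac{t_k\sigma_k}\kappa u+\frac{\sigma_k^2}2y+O(t_k^3).$$

Thus $Jf(x^k)d^k\prec0$ for large $k$.

On the block $jw\le k<(j+1)w$, the number $\sigma_k$ has the constant value $\sigma=\mu^j(1-\mu)/w$. The mean of $t_k$ over the block is $\kappa\sigma/2$, and its mean over any initial part is at least as large. Hence, for $1\le m\le w$ and large $j$,

$$f(x^{jw+m})-f(x^{jw})\preceq-\frac{m\sigma^2}2(u-y)+O(\sigma^3)\prec0.$$

After finitely many blocks are discarded, the sequence has memory $w$. $\square$

The cubic method is not subject to this barrier.

**Theorem 3.5.** *If a sequence generated by the cubic method has a non-degenerate subsequential limit $\bar x$, then it converges q-quadratically to $\bar x$. If also $\nu>1$ and no iterate equals $\bar x$, then only finitely many of its steps are descent steps.*

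*Proof.* By (4), $f(x^k)$ decreases to $f(\bar x)$ and $d^k\to0$. Fix a small $s>0$. By Lemma 3.2(iii), only finitely many iterates lie in the shell $s\le|x-\bar x|\le2s$. The steps are eventually too short to cross this shell, and infinitely many iterates satisfy $|x^k-\bar x|<s$. Hence $z^k:=x^k-\bar x\to0$.

Monotonicity and Lemma 3.2(iii) give $|z^{k+1}|=O(|z^k|)$, so $|d^k|=O(|z^k|)$. The same lemma and (3) yield

$$|z^{k+1}|=O(\theta(x^{k+1}))=O(|d^k|^2)=O(|z^k|^2).\tag{11}$$

The last assertion follows from Theorem 3.4(i), since $\lambda_1>0$. $\square$

When $\bar\nu<1$, a second-order correction turns the cubic step into a descent step. For $d=d_M(x)\ne0$, let $\hat d$ be the least-norm solution of the linear inequalities

$$\langle Jf(x)(d+\hat d),\xi\rangle+\tfrac12\max\{0,d^\top\nabla^2f_\xi(x)d\}\le-\|d\|^{5/2},\qquad\xi\in C.\tag{12}$$

These involve only data at $x$.

**Theorem 3.6.** *Let $\bar\nu<1$. If $x$ and $x+d$ are sufficiently close to $\bar x$, then (12) is feasible, $\hat d=O(\|d\|^2)$, and*

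$$Jf(x)(d+\hat d)\prec0,\qquad f(x+d+\hat d)\prec f(x).$$

*Any sequence generated by these corrected steps that converges to $\bar x$ does so q-quadratically.*

*Proof.* All estimates refer to $x\to\bar x$ and $d\to0$. Take $\zeta$ from (2) with $\gamma=0$, and put $\eta':=\zeta/\|\zeta\|$. Then $\eta'\to\eta$ by Lemma 3.2(i), and (2) gives

$$\langle Jf(x)d,\eta'\rangle=-d^\top Hd+o(|d|^2).$$

Since $q_M(x,d)\le0$, the vector $Jf(x)d+\frac12d^\top\nabla^2f(x)d$ lies in $-K$. Applying (7) to its negative gives $Jf(x)d=O(|d|^2)$. Hence $\operatorname{dist}(d,V)=o(|d|)$, and

$$-\langle Jf(x)d,\eta\rangle=(1+o(1))|d|^2.$$

On the other hand, (6) gives $\pi(\frac12Q(d))\le(\frac{1+\bar\nu}2+o(1))|d|^2$. Since $\bar\nu<1$, adding a multiple of $e$ to a minimizer in the definition of $\pi$ gives a vector $u$ with

$$\langle u,\eta\rangle=-\langle Jf(x)d,\eta\rangle,\qquad u\succeq c_1|d|^2e,\qquad u\succeq\tfrac12Q(d)+c_1|d|^2e,$$

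where $c_1>0$ is fixed. By (7), $u=O(|d|^2)$.

The equation $Ja=-u-Jf(x)d$ therefore has a solution $a=O(|d|^2)$. It satisfies $Jf(x)(d+a)=-u+o(|d|^2)$, so it is feasible for (12). Hence $\hat d=O(|d|^2)$.

Strict descent follows directly from (12), and Taylor's theorem gives

$$f_\xi(x+d+\hat d)-f_\xi(x)\le-\|d\|^{5/2}+O(\|d\|^3)<0\quad\text{for all }\xi\in C.$$

Finally, $\theta$ is locally Lipschitz, so (3) gives $\theta(x+d+\hat d)=O(|d|^2)$. The argument for (11) now applies to the corrected sequence. $\square$

**Remark 3.3.** If $n=p$, then $V$ is a line and $\nu=\bar\nu$. In that case the corrected monotone descent method is quadratically convergent for $\nu<1$, while no monotone sequence of descent steps is superlinearly convergent for $\nu>1$.

## 4 Explicit Examples

The following problems illustrate the local and global barriers. All stated values are derived analytically.

**Example 4.1** (Two quadratics). Let $K=\mathbb R^2_+$ and

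$$f_1(x):=\tfrac12\|x\|^2,\qquad f_2(x):=-\tfrac12\|x+(1,0)\|^2,\qquad x\in\mathbb R^2.$$

This problem seeks a location near one site and far from another. For $t>0$, the point $\bar x=(t,0)$ minimizes $(1+t)f_1+tf_2$, whose Hessian is $I$. It is therefore efficient and non-degenerate, and $\nu=\bar\nu=t$.

At $t=100$, the best factor for monotone descent steps is $\lambda_1=99/101\approx0.98020$. Memory ten improves this only to $\lambda_{10}=(9/11)^{1/10}\approx0.98013$. A run of the cubic method that approaches this point converges quadratically.

The hard problem in Theorem 3.2 depends on $\varepsilon$, has large gradients, and is unbounded below outside its compact level set. For monotone methods, the next example removes all three features.

**Example 4.2** (A bounded analytic problem). Let $K=\mathbb R^3_+$ and $x=(y,s)\in\mathbb R^2\times\mathbb R$. Let $a_1,a_2,a_3\in\mathbb R^2$ be unit vectors with sum zero. Define

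$$\Gamma(s):=(\cos s,\sin s),\qquad g(s):=\frac1{\ln(2+s^2)},$$

$$\phi_i(x):=g(s)+\langle a_i,y-\Gamma(s)\rangle,\qquad f_i:=\arctan\phi_i,$$

and start at $x^0:=(\Gamma(10),10)$. Each $f_i$ is real analytic and bounded, with bounded derivatives of every order. By (3) and (4), the cubic method satisfies $\min_{j\le k}\theta(x^j)=O(k^{-2/3})$.

**Theorem 4.1.** *There is $c>0$ such that every monotone sequence of descent steps from $x^0$ in Example 4.2 satisfies*

$$\theta(x^k)\ge c\,k^{-1/2}(\ln k)^{-2}\quad\text{for all }k\ge2.$$

*Proof.* For $s\ge10$, the function

$$-g'(s)=\frac{2s}{(2+s^2)\ln^2(2+s^2)}$$

is positive, decreasing, and at most $1/(10s)$. Also, $\max_i\langle a_i,v\rangle\ge\|v\|/2$ for all $v\in\mathbb R^2$.

Let $(u,\sigma)$ be a descent step at a point with $s\ge10$. Then

$$g'(s)\sigma+\langle a_i,u-\sigma\Gamma'(s)\rangle\le0,\qquad i=1,2,3.$$

Summing gives $\sigma\ge0$. Taking the maximum gives $\|u-\sigma\Gamma'(s)\|\le2|g'(s)|\sigma$. Similarly, monotonicity gives

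$$\|u-\Gamma(s+\sigma)+\Gamma(s)\|\le2\big(g(s)-g(s+\sigma)\big)\le2|g'(s)|\sigma.$$

Therefore

$$4|g'(s)|\sigma\ge\|\Gamma(s+\sigma)-\Gamma(s)-\sigma\Gamma'(s)\|\ge\max\{1-\cos\sigma,\ \sigma-\sin\sigma\}.$$

The right side is at least $\frac15\sigma\min\{\sigma,1\}$: use the first term for $\sigma\le3$ and the second for $\sigma>3$. Since $20|g'(s)|\le2/s<1$, it follows that $\sigma\le2/s$. By induction, the last coordinate of $x^k$ satisfies $10\le s_k\le\sqrt{100+5k}$.

On $\mathcal L$, we have $\phi_i\le g(10)<\frac12$ and $\sum_i\phi_i=3g>0$. Hence $|\phi_i|<1$. Along the vector $(\Gamma'(s),1)$, of norm $\sqrt2$, the derivative of $f_i$ is $g'(s)/(1+\phi_i^2)$. Thus

$$\theta(x^k)\ge\frac{|g'(s_k)|}{2\sqrt2}\ge\frac{|g'(\sqrt{100+5k})|}{2\sqrt2},$$

which proves the claim. $\square$

## 5 Conclusion and Final Remarks

The non-descent steps observed in [12] are necessary for the speed of the cubic method. Globally, descent directions raise the optimal order from $\varepsilon^{-3/2}$ to $\varepsilon^{-2}$, with leading constant $\rho\Delta/2$ (Corollary 3.1). Recovering the faster order requires uphill slopes of order $\sqrt\varepsilon$. Locally, monotone descent steps are limited to a linear rate when $\nu>1$ (Theorem 3.4). When $\bar\nu<1$, a correction restores descent and keeps the quadratic rate (Theorem 3.6).

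Our upper bounds count steps. As in [12], they presume that the non-convex subproblems are solved globally. The following questions remain open.

- Theorem 3.4(ii) is proved for two objectives. What is the exact factor for memory $w\ge2$ with three or more objectives?
- Average-type line searches obey the global bound, but they are not covered by the local lower bound. What is their best local behavior?
- For $\nu<1\le\bar\nu$, Theorem 3.4(iii) gives fast descent sequences along special directions. Can an implementable method steer its iterates into these directions?
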